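# The number of strata needed for sharp bounds on probabilities of causation with several treatments and outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary treatment and a binary outcome, 16 covariate strata preserve the sharp bounds on the probability of necessity and sufficiency. The present paper determines how many strata are needed in the worst case with $m$ treatments and $n$ outcome values. The bounds are the sharp population bounds, from experimental and observational data, on arbitrary events of the chosen treatment and the potential outcomes. For a fixed permitted loss of width $\varepsilon\in(0,1)$, the number of strata is $(\Theta_\varepsilon(\log m))^{m(n-1)}$, whether the strata are tailored to one event or serve all events. For strata that serve all events and $0\le\varepsilon\le1/100$, the logarithm of the number has the order $mn\min\{\log((\log m)/\varepsilon),D\}$, where $D=n$ for two treatments and $D=m^2n\log n$ for three or more. Exact preservation therefore takes $\exp\Theta(n^2)$ and $\exp\Theta(m^3n^2\log n)$ strata, respectively. Under equal allocation to the design arms and for large $m$, the exactly optimized information bottleneck needs $m^{\Theta(mn)}$ strata to guarantee a fixed loss below $1/2$, which exceeds every fixed power of the optimal number.

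## 1. Introduction

A physician who can prescribe one of several drugs may ask how many patients would recover under the first drug and under none of the others. The question concerns several potential outcomes of one patient, and a trial reveals only one of them. Pearl [1] formalized questions of this kind as probabilities of causation, among them the probability of necessity and sufficiency (PNS). Tian and Pearl [2] obtained the sharp bounds for binary variables, Li and Pearl [3] treated variables with several values, and Shu and Li [4] proved closed forms sharp for the standard families of such probabilities. For an arbitrary event, the sharp bounds are the values of a linear program over response types [5, 6].

Bounds computed at every value of the pre-treatment covariates and then averaged are at least as narrow as the bounds without covariates [7]. Deja [8] proposed to keep this gain with a few strata. One result of [8] attains the PNS bounds of the full covariates with at most 16 strata. Another bounds the width lost by the square root of the discarded information, which motivates the information bottleneck [9] as a single partition for all the bounds of a design. The theory of [8] admits treatments and outcomes with several values and the exact bounds of the linear program, while the simulations are binary.

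For a fixed design, the information bound and the rates of channel quantization [10] give a number of strata polynomial in the inverse of the permitted loss. This argument gives no lower bound for causal quantities. It also leaves open how the number grows with the design, and whether the bottleneck uses strata economically.

Three theorems answer these questions at the population level. At a fixed permitted loss, the worst-case number of strata is $(\Theta(\log m))^{m(n-1)}$ for $m$ treatments and $n$ outcome values (Theorem 1). A fixed rounding rule attains the number for all events at once, and one explicit event requires it even from strata tailored to that event. For strata that serve all events, the logarithm of the number is determined up to absolute constants for all $m$, all $n$ and all losses from $0$ to $1/100$ (Theorem 2). Under equal allocation and for large $m$, the optimal bottleneck needs $m^{\Theta(mn)}$ strata, and with up to $m^{mn/20}$ strata it can lose the whole narrowing for an event that two strata preserve (Theorem 3).

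Several tools come from other fields. Logarithmic rounding is used for approximate Pareto sets [11] and for coverings of the cube [12]. The coupling in Proposition 2 is the one that defines the Lovász extension of a set function [13]. Exact preservation is related to the chambers of transportation polytopes [14], and the order $\exp\Theta(n^2)$ for two treatments parallels the classical count of threshold functions [15]. The construction for three or more treatments encodes large coefficients by their digits, as in the universality theorem of De Loera and Onn [16], and builds couplings with a prescribed sum, the subject of joint mixability [17]. The main contributions are the lower bounds that match the rounding and counting arguments.

## 2. Sharp bounds from combined data

The treatments are $1,\dots,m$ and the outcome values are $0,\dots,n-1$, with $m,n\ge2$. The response type $r=(X,Y_1,\dots,Y_m)$ of a unit lists the treatment the unit would choose and its potential outcomes. As in [8], units are randomized to $m$ forced-treatment arms and one free-choice arm, and the mode of assignment does not affect the potential outcomes. The identified distributions are equivalent to the vector of *margins* $z=(a,b)\in\mathbb R^{2mn}$ with

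$$a_{jy}=P(X\ne j,\,Y_j=y),\qquad b_{jy}=P(X=j,\,Y_j=y).$$

An *event* $A$ is a set of response types. Its sharp bounds $L_A(z)$ and $U_A(z)$ are the minimum and the maximum of $P(A)$ over the distributions with margins $z$. The function $U_A$ is concave, and $L_A=1-U_{A^c}$. Write $z(r)\in\{0,1\}^{2mn}$ for the margins of a single type.

**Lemma 1 (Covering form).** *For every event $A$,*

$$U_A(z)=\min\{w\cdot z:\ w\ge0,\ \ w\cdot z(r)\ge1\text{ for all }r\in A\},$$

*and a minimizer exists in $[0,1]^{2mn}$.*

*Proof.* Margins are nonnegative and satisfy $\sum_{j,y}b_{jy}=1$ and $\sum_y(a_{jy}+b_{jy})=1$ for every $j$. Every such vector occurs. To see this, draw $X$ with $P(X=j)=\sum_yb_{jy}$, and draw $Y_j$ in proportion to $b_{j\cdot}$ if $X=j$ and to $a_{j\cdot}$ otherwise.

Consider weights $x_r\ge0$ on $A$ with total $\theta$ and $\sum_rx_rz(r)\le z$. The remainder $z-\sum_rx_rz(r)$ is nonnegative and satisfies the same equations with right-hand side $1-\theta$. The weights therefore extend to a distribution with margins $z$ and $P(A)\ge\theta$. Conversely, the restriction to $A$ of a distribution with margins $z$ gives such weights. Hence $U_A(z)$ is the largest possible $\theta$, and linear programming duality gives the formula. Truncating the entries of $w$ at 1 preserves feasibility. ∎

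All lower bounds use populations in which $X$ is uniform and independent of the covariates and the potential outcomes, and events that involve only the potential outcomes. A *cell* is a pair $i=(j,y)$ with $y\ne0$, so the number of cells is

$$d=m(n-1).$$

The cell *occurs* if $Y_j=y$, and its *mass* is $p_i=P(Y_j=y)$. Every coupling of the potential outcomes, taken independent of $X$, reproduces the margins. The upper bound is therefore the maximum of $P(A)$ over all couplings with the masses $p$, and is written $U_A(p)$. A *pattern* is a nonempty set of cells with at most one cell per treatment. A pattern occurs when all its cells occur.

**Lemma 2 (Packing of patterns).** *Let $A$ be the event that some pattern of a family $\mathcal F$ occurs. Then $U_A(p)=\min\{1,\nu(p)\}$, where*

$$\nu(p)=\max\Big\{\sum_{F\in\mathcal F}x_F:\ x\ge0,\ \sum_{F\ni i}x_F\le p_i\text{ for every cell }i\Big\}.$$

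*Proof.* Given a coupling, assign every outcome vector in $A$ to one pattern that occurs. This gives feasible weights with total $P(A)$. Conversely, take feasible weights with total $\min\{1,\nu(p)\}$. Impose the pattern $F$ with probability $x_F$, and no pattern with the remaining probability. The probability that $Y_j$ is left unspecified equals the unused mass of treatment $j$, outcome 0 included. On that event, draw $Y_j$ in proportion to the unused masses. ∎

## 3. The number of strata

### 3.1 Setting

A population is a joint distribution of the response type and of pre-treatment covariates $C$ with finite support. A stratifier draws the stratum $T$ from a kernel $P(t\mid c)$. With $z_c$ the margins at a covariate value, the margins of a stratum are $z_t=E[z_C\mid T=t]$. The stratified bounds are $L_T(A)=E\,L_A(z_T)$ and $U_T(A)=E\,U_A(z_T)$, and $T=C$ gives the bounds of the full covariates. The width lost is

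$$\Delta_T(A)=[L_C(A)-L_T(A)]+[U_T(A)-U_C(A)].$$

Both brackets are nonnegative by Jensen's inequality.

Let $K_{\rm one}(m,n,\varepsilon)$ be the least $K$ such that, for every population and every event $A$, some stratifier with at most $K$ strata has $\Delta_T(A)\le\varepsilon$. Let $K_{\rm all}(m,n,\varepsilon)$ be the least $K$ such that, for every population, one stratifier with at most $K$ strata has $\Delta_T(A)\le\varepsilon$ for all events. In both definitions the stratifier may be stochastic and may depend on the population, and $K_{\rm one}\le K_{\rm all}$.

Logarithms are natural unless a base is shown, and $H$ denotes entropy. The letter $B$ and the symbols $O$, $\Omega$ and $\Theta$ refer to absolute constants, which may change between statements.

### 3.2 Strata from logarithmic rounding

**Proposition 1 (One partition for all events).** *For $0<\varepsilon\le1$ there is a partition of the possible margins into at most $(B\varepsilon^{-B}\log m)^{d}$ classes such that, in every population, the class of $z_C$ is a stratifier with $\Delta_T(A)\le\varepsilon$ for every event.*

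*Proof.* Put $\eta=\varepsilon/4$ and $\delta=\eta/(2mn)$. The level $l(u)$ of a number $u\ge0$ is the least integer $l\ge0$ with $u\le\delta(1+\eta)^l$. Classify $z$ by the levels of its coordinates. The vector $\bar z$ with the entries $\delta(1+\eta)^{l(z_i)}$ is constant on a class and satisfies, coordinate by coordinate,

$$z\le\bar z\le(1+\eta)z+\delta.\tag{1}$$

Thus $z_t\le(1+\eta)z_c+\delta$ for every $c$ in stratum $t$. Evaluating at $z_t$ the minimizer of Lemma 1 for $z_c$ gives

$$U_A(z_t)\le(1+\eta)U_A(z_c)+2mn\delta\le U_A(z_c)+2\eta.$$

The same holds for $A^c$, so $\Delta_T(A)\le4\eta=\varepsilon$.

For the count, note that $l(u)\le1+(2/\eta)\log(1+u/\delta)$. By concavity, the levels of $k$ coordinates with sum at most 1 add up to at most $k\Lambda_k$, where $\Lambda_k=1+(2/\eta)\log(1+1/(k\delta))$. Such coordinates have at most $\binom{\lfloor k\Lambda_k\rfloor+k}{k}\le(e(1+\Lambda_k))^k$ vectors of levels. This gives $(B/\eta^2)^{mn}$ possibilities for $b$. For each $j$, it gives $(B\eta^{-2}\log m)^{n-1}$ possibilities for the coordinates of $a_{j\cdot}$ other than a largest one.

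The largest coordinate of $a_{j\cdot}$ has $n$ possible positions. If $P(X=j)\le1/2$, it lies in $[1/(2n),1]$ and has $O(\eta^{-1}\log(2n))$ possible levels. At most one treatment has $P(X=j)>1/2$, and its identity and its largest level contribute a factor $O(m\eta^{-1}\log(1/\delta))$. These factors together are at most $(B/\eta)^{Bmn}$, and $mn\le2d$. ∎

### 3.3 The strata needed for one event

The factor $\log m$ counts the orders of magnitude of a cell mass that the rounding distinguishes. The next proposition shows that a single event can depend on the orders of magnitude of almost all cells at once.

**Proposition 2 (An event that resists stratification).** *For $m\ge4$, $n\ge2$ and $0<\gamma<1$ there are an event $A$ and a population such that $U_C(A)\le\gamma$, while every stratifier with $K$ strata satisfies*

$$U_T(A)\ge1-K\Big(\frac{B\log(2/\gamma)}{\log m}\Big)^{d}.$$

*Proof.* **The event.** Let $\ell=\lfloor\log_2m\rfloor-1$, and form $\lfloor m/\ell\rfloor$ disjoint groups of $\ell$ treatments. The groups contain $m'\ge m-\ell\ge2^\ell$ treatments and $d'=m'(n-1)$ cells. The other treatments always have outcome 0. A *row* consists of the $\ell$ cells of one group with a common outcome value. With $k_R$ the number of cells of row $R$ that occur, put

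$$Z=2^{-\ell}\sum_R(2^{k_R}-1),\qquad A=\{Z\ge1\}.$$

The score $Z$ increases with the set of occurring cells, so $A$ has the form required in Lemma 2.

**The population.** A covariate value $\lambda$ numbers the cells of every row bijectively by $1,\dots,\ell$. It is uniform on the $M=(\ell!)^{d'/\ell}\ge(\ell/e)^{d'}$ numberings. The masses are

$$p_i^\lambda=\gamma\,2^{\ell-\lambda_i}/d'\le1/(n-1).$$

Any $k$ cells of a row have $\sum_i2^{\lambda_i-1}\ge2^k-1$. Every coupling with these masses therefore has $EZ\le2^{-\ell}\sum_i2^{\lambda_i-1}p_i^\lambda=\gamma/2$. Markov's inequality gives $U_C(A)\le\gamma$.

**Strata with an upper bound below 1.** Fix a stratum $t$ whose masses $\bar p$ satisfy $U_A(\bar p)<1$. Define $\mu_i$ by $2^{-\mu_i}=E[2^{-\lambda_i}\mid t]$, so that $\bar p_i=\gamma2^{\ell-\mu_i}/d'$. Let $\rho_i\in\{1,\dots,\ell\}$ be the rank of cell $i$ in its row, in decreasing order of $\bar p$ and with ties broken arbitrarily. Write $\operatorname{avg}$ for the average over the $d'$ cells.

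A coupling with the masses $\bar p/2$ is built as follows. Each group draws an independent uniform point of $[0,1]$. Each of its rows receives its own subinterval of length $1/(n-1)$, and cell $i$ occurs on the initial piece of length $\bar p_i/2$ of the subinterval of its row. At most one row of a group has occurring cells, and these cells have the ranks $1,\dots,k_R$. Hence $Z$ is a sum of independent variables in $[0,1]$, with

$$EZ=2^{-\ell}\sum_i2^{\rho_i-1}\frac{\bar p_i}{2}=\frac\gamma4\operatorname{avg}2^{\rho_i-\mu_i},\qquad\operatorname{Var}Z\le EZ.$$

If $EZ\ge4$, Chebyshev's inequality gives $P(Z<1)\le4/9$. Then $\nu(\bar p)=2\nu(\bar p/2)\ge1$, which by Lemma 2 contradicts $U_A(\bar p)<1$. Thus $EZ<4$, and Jensen's inequality gives $\operatorname{avg}(\rho_i-\mu_i)\le\log_2(16/\gamma)$.

The ranks $\rho$ and every numbering $\lambda$ have the same average. Also $E[(\mu_i-\lambda_i)_+\mid t]\le E[2^{\mu_i-\lambda_i}\mid t]=1$. Since $|u|=u+2(-u)_+$,

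$$\operatorname{avg}E[\,|\lambda_i-\mu_i|\mid t\,]\le s:=\log_2(64/\gamma).\tag{2}$$

**Such strata have small probability.** Compare the conditional law of $\lambda_i$ with the law on the integers proportional to $e^{-|k-\mu_i|/s}$, whose normalizing sum is at most $2s+2$. Nonnegativity of the divergence gives

$$H(\lambda_i\mid T=t)\le\log(2s+2)+E[\,|\lambda_i-\mu_i|\mid t\,]/s.$$

By subadditivity and (2), $H(\lambda\mid T=t)\le d'\log(e(2s+2))$. On the other hand, $P(\lambda\mid t)\le1/(MP(t))$ for every $\lambda$, so $H(\lambda\mid T=t)\ge\log(MP(t))$. Therefore

$$P(t)\le\Big(\frac{e^2(2s+2)}{\ell}\Big)^{d'}\le\Big(\frac{2e^2(2s+2)}{\ell}\Big)^{d},$$

where the second inequality uses $d-d'\le d\ell/m$ and $\ell^{\ell/m}\le2$. At most $K$ strata have an upper bound below 1, and summing their probabilities proves the claim. ∎

**Theorem 1 (A fixed loss).** *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,B_\varepsilon>0$ such that, for all $m,n\ge2$,*

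$$(c_\varepsilon\log m)^{m(n-1)}\le K_{\rm one}(m,n,\varepsilon)\le K_{\rm all}(m,n,\varepsilon)\le(B_\varepsilon\log m)^{m(n-1)}.$$

*Proof.* The upper bound is Proposition 1. For $m\ge4$, apply Proposition 2 with $\gamma=(1-\varepsilon)/2$. A loss of at most $\varepsilon$ forces $K(B\log(2/\gamma)/\log m)^d\ge\gamma\ge\gamma^d$, which is the lower bound. For $m<4$ the lower bound is trivial once $c_\varepsilon\le1/2$. ∎

Proposition 2 also describes what happens below the threshold. The full covariates confine the probability to $[0,\gamma]$, while every stratifier with too few strata leaves almost the whole unit interval.

### 3.4 Small losses and exact preservation

For $m=n=2$, the two potential outcomes form, given the choice, a two-by-two table with known margins. Each end of the range of its free entry is decided by one linear comparison. The four comparisons of the two tables give $K_{\rm all}(2,2,0)\le16$, so the count of [8] for the PNS extends to all events. Larger designs also need only finitely many strata as $\varepsilon\to0$. The point at which the number stops growing is governed by

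$$D=\begin{cases}n,&m=2,\\ m^2n\log n,&m\ge3.\end{cases}$$

The lower bound tests coordinates of the covariates against many thresholds. Call a concave function $f$ on $[0,G]$ a *hinge at $\theta$ with slope $\beta$* if $f$ is constant on $[\theta,G]$ and $f(u)\le f(\theta)-\beta(\theta-u)$ for $u\le\theta$.

**Lemma 3 (Loss on a grid).** *Let $G,N\ge1$ be integers, let $\xi$ be uniform on $\{0,\dots,G\}^N$, and let $T$ be a stratifier of $\xi$ with at most $(G+1)^{N/2}$ strata. For $1\le i\le N$ and $1\le h\le G$, let $f_{ih}$ be a hinge at $h-1/2$ with slope $\beta>0$. Then*

$$\frac1{NG}\sum_{i,h}E\big[f_{ih}(E[\xi_i\mid T])-f_{ih}(\xi_i)\big]\ge\frac{\beta}{20G}.$$

*Proof.* Work within one stratum, with $\bar\xi$ the mean of $\xi_i$ and $\theta=h-1/2$. If $\bar\xi\ge\theta$, the Jensen gap of $f_{ih}$ is at least $\beta E(\theta-\xi_i)_+$. If $0<\bar\xi<\theta$, a supporting line at $\bar\xi$ has slope at least $\beta$ and lies above $f_{ih}$ at $\theta$, so the gap is at least $\beta E(\xi_i-\theta)_+$. In both cases, and trivially when $\bar\xi=0$, the gap is at least

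$$\tfrac\beta2\min\{P(\xi_i<\theta),\,P(\xi_i>\theta)\}.$$

Let $\hat\xi_i$ be an integer median of $\xi_i$ in the stratum. The thresholds adjacent to $\hat\xi_i$ show that the gaps add up over $h$ to at least $(\beta/2)P(\xi_i\ne\hat\xi_i)$.

Let $\alpha$ be the probability of $\xi_i\ne\hat\xi_i$, averaged over the strata and over $i$. Fano's inequality and concavity of the binary entropy $h_2$ give

$$\tfrac12\log(G+1)\le H(\xi\mid T)/N\le h_2(\alpha)+\alpha\log G.$$

The left side is at least $\frac12\log2+\frac14\log G$, and $h_2(1/10)<\frac12\log2$. Hence $\alpha>1/10$, which proves the lemma. ∎

**Theorem 2 (All small losses).** *For all $m,n\ge2$ and $0\le\varepsilon\le1/100$,*

$$\log K_{\rm all}(m,n,\varepsilon)=\Theta\Big(mn\,\min\Big\{\log\frac{\log m}{\varepsilon},\ D\Big\}\Big),$$

*with the minimum equal to $D$ at $\varepsilon=0$.*

*Proof.* **Upper bound.** Proposition 1 gives the first term of the minimum. For the second, let $\mathcal W$ be the set of the vertices of the feasible regions of Lemma 1, over all events. A vertex is determined by $2mn$ tight constraints among $mn^m+2mn$ candidates, so $\log|\mathcal W|=O(m^2n\log n)$.

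For $m=2$, every $z(r)$ has one nonzero coordinate in $a$ and one in $b$. The constraint matrix is then the incidence matrix of a bipartite graph and is totally unimodular. The vertices have entries in $\{0,1\}$, and $|\mathcal W|\le2^{4n}$. Thus $\log|\mathcal W|=O(D)$ in both cases.

Stratify by the signs of $(w-w')\cdot z_c$ for all $w,w'\in\mathcal W$. An arrangement of $M$ hyperplanes in $\mathbb R^k$ has at most $(2M+1)^k$ faces, so there are $\exp O(mnD)$ strata. For every event, one vertex is a minimizer at all members of a stratum. Evaluating that vertex at $z_t$ shows that no width is lost.

**Lower bound, first population.** Call the $N=\lfloor m/2\rfloor(n-1)$ cells of the first $\lfloor m/2\rfloor$ treatments *signal cells*, and the other $R=\lceil m/2\rceil(n-1)$ cells *reference cells*. The covariate $\xi$ is uniform on $\{0,\dots,G\}^N$, and $T$ has at most $(G+1)^{N/2}$ strata.

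Let $1\le G\le R$. Give signal cell $i$ the mass $\xi_i/(nG)$. Give the reference cells the masses $(h-1/2)/(nG)$ for $h=1,\dots,G$, each value on at least $R/(2G)$ cells. Choose a signal treatment uniformly, and match its $n-1$ cells to reference cells by a uniformly random injection. Let $A$ be the event that both cells of some matched pair occur.

By Lemma 2, $U_A$ is the sum over the pairs of the smaller mass, a sum of hinges with slope $1/(nG)$. By Lemma 3, the expected loss of the random event is at least

$$(n-1)\cdot\frac12\cdot\frac1{nG}\cdot\frac1{20G}\ge\frac1{80G^2}.$$

This exceeds $\varepsilon$ for $G=\min\{R,\lfloor(100\varepsilon)^{-1/2}\rfloor\}$. With $\Lambda=\log(1/\varepsilon)$,

$$\log K_{\rm all}=\Omega(mn\min\{\Lambda,\log(mn)\}).\tag{3}$$

**Second population.** Let $1\le G\le2^{R-1}$, let $S\le R$ be the least integer with $2^S\ge2G$, and put $\omega=1/(2nG)$. Give signal cell $i$ the mass $2\omega\xi_i$. Give $S$ reference cells the masses $\omega2^s$ for $0\le s<S$, and the others mass 0. The masses of each treatment add up to at most 1.

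Select the reference cells that correspond to the binary expansion of $2h-1$. Let $A_{ih}$ be the event that cell $i$ and some selected cell occur. Lemma 2 gives the upper bound $2\omega\min\{\bar\xi_i,h-1/2\}$ in a stratum with mean $\bar\xi_i$. By Lemma 3, some event loses at least $1/(20nG^2)$.

If $\varepsilon<(20n)^{-2}$, this loss exceeds $\varepsilon$ for $G=\min\{2^{R-1},\lfloor\varepsilon^{-1/4}\rfloor\}$. Otherwise $\Lambda=O(\log(mn))$ and (3) applies. In both cases

$$\log K_{\rm all}=\Omega(mn\min\{\Lambda,mn\}).\tag{4}$$

**Third population.** Suppose that $m\ge3$, and that $n\ge5$ or $m\ge12$. Lemma 4 in the Appendix gives integers $N'=\Omega(mn)$ and $Q\ge2$ with $N'\log Q=\Omega(D)$. By Lemmas 3 and 4, for every $1\le G\le Q^{N'}/2$ there is a population in which any $(G+1)^{N'/2}$ strata lose at least $e^{-Bmn}/(20G^2)$ for some event.

If $\sqrt\varepsilon<e^{-Bmn}/20$, this loss exceeds $\varepsilon$ for $G=\min\{\lfloor Q^{N'}/2\rfloor,\lfloor\varepsilon^{-1/4}\rfloor\}$. Otherwise $\Lambda=O(mn)$ and (4) applies. Therefore

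$$\log K_{\rm all}=\Omega(mn\min\{\Lambda,D\}).\tag{5}$$

For the remaining pairs $(m,n)$, $D=O(mn)$, and (5) follows from (4).

Finally, Theorem 1 with $\varepsilon=1/100$ gives $\log K_{\rm all}=\Omega(mn\log\log m)$ for $m$ above an absolute constant. For smaller $m$, $\log\log m=O(\Lambda)$. Together with (5), this proves the lower bound. ∎

For a binary outcome, the events of the first population involve two treatments. After the outcome labels of the reference treatments are exchanged, each event defines the ordinary PNS of one treatment against another. The case $G=1$ shows that keeping all pairwise PNS bounds within $0.01$ can require more than $2^{\lfloor m/2\rfloor/2}$ strata.

## 4. The number of bottleneck strata

Let the $m+1$ design arms have equal probabilities. The augmented outcome $V$ of [8] consists of the arm, the received treatment and the outcome, and $q_c$ denotes its distribution given $C=c$. A *bottleneck with $K$ strata* is a stratifier that minimizes $I(C;V\mid T)=I(C;V)-I(T;V)$ among all stratifiers with at most $K$ strata. This is the exact optimum of the criterion that the algorithm of [8] pursues at the end of its annealing schedule.

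The upper bound below uses Theorem 1 of [8] in the following form. If each endpoint of a sharp bound changes by at most $\sum_s\alpha_s\operatorname{TV}_s$ when the distributions in the arms $s$ change by $\operatorname{TV}_s$ in total variation, then

$$\Delta_T(A)\le\Big(4(m+1)\sum_s\alpha_s^2\Big)^{1/2}\sqrt{I(C;V\mid T)/2}.\tag{6}$$

**Theorem 3 (Strata needed by the bottleneck).** *Assume equal allocation.*

*(a) For $0<\varepsilon<1$ and $K\ge(2m/\varepsilon)^{Bmn}$, every bottleneck with $K$ strata loses at most $\varepsilon$ for every event in every population.*

*(b) Let $m$ exceed an absolute constant, let $k=\lfloor m/2\rfloor$, and let $A=\{Y_1=\dots=Y_k=0\}$. For every $n\ge2$ and $1\le K\le m^{mn/20}$ there is a population in which two strata lose no width for $A$, while every bottleneck with $K$ strata returns the bounds without covariates and loses $1/2$.*

*Proof.* (a) Take the strata of Proposition 1 with a parameter $\eta$ to be chosen. By (1), within a stratum and an arm, the distributions of all members are dominated by one vector of total mass at most $1+2\eta$. Their divergence from the normalization of this vector is at most $2\eta$. The mean minimizes the expected divergence, so $I(C;V\mid T)\le2\eta$. A bottleneck with at least as many strata satisfies the same inequality.

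By Lemma 1, each endpoint changes by at most $\|z-z'\|_1\le4\sum_s\operatorname{TV}_s$. Inequality (6) then bounds the loss by $8(m+1)\sqrt\eta$. The choice $\eta=\varepsilon^2/(64(m+1)^2)$ and the count of Proposition 1 prove (a).

(b) The last $m-k$ treatments have $R\ge mn/4$ cells. Put $G=\lfloor\sqrt m/28\rfloor$. A greedy choice gives at least $(G/4)^{R/2}$ words in $\{1,\dots,G\}^R$ at pairwise Hamming distance at least $R/2$, because each word excludes at most $2^RG^{R/2}$ words. For large $m$ this number is at least $m^{mn/20}$. Keep $K$ of the words.

The covariate is a uniform pair $(u,\sigma)$ of a word and a bit. Cell $i$ of the last $m-k$ treatments has mass $u_i^2/(nG^2)$. For $j\le k$, the outcome $Y_j$ is 1 with probability $2\sigma/k$ and 0 otherwise. In a stratum with mean bit $\bar\sigma$, the sharp bounds for $A$ are the Fréchet bounds $(1-2\bar\sigma)_+$ and $1-2\bar\sigma/k$. The stratifier $\sigma$ therefore loses nothing. The stratifier $u$ gives the bounds without covariates and loses $1/2$. It remains to show that every bottleneck is the partition by words.

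The information $J=I(\sigma;V\mid u)$ is the same for every word. It is a Jensen–Shannon divergence, so it is at most the corresponding total-variation distance, and $J\le4/(m+1)$. Covariate values $c,c'$ with different words satisfy

$$\|\sqrt{q_c}-\sqrt{q_{c'}}\|_2^2\ge\zeta:=\frac{1}{m+1}\cdot\frac{R}{2nG^2}\ge\frac{98}{m+1}>24J.$$

Consider a deterministic stratifier with at most $K$ strata, and call a stratum *mixed* if it contains different words. Without mixed strata, the stratifier is the partition by words and discards the information $J$. Otherwise, let $v\ge1$ words meet mixed strata.

Two independent members $C,C'$ of a mixed stratum $t$ have different words with probability at least $1/3$. The Kullback–Leibler divergence dominates the squared distance between square roots, so, with $q_t=E[q_C\mid t]$,

$$E[\operatorname{KL}(q_C\|q_t)\mid t]\ge\tfrac12E\big[\|\sqrt{q_C}-\sqrt{q_{C'}}\|_2^2\mid t\big]\ge\zeta/6.$$

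The mixed strata have total probability at least $v/(2K)$. The other $K-v$ words share at most $K-1$ strata, so fewer than $v$ of them are split. At least $K-2v$ words thus form whole strata, and

$$I(C;V\mid T)\ge\frac{K-2v}{K}J+\frac{v\zeta}{12K}>J.$$

A stochastic stratifier is the average of the deterministic maps obtained by drawing a stratum independently for every covariate value. The information $I(T;V)$ is convex in the kernel, so all these maps are optimal if their average is optimal. If the kernel is not deterministic, two of the maps differ at exactly one covariate value, and they cannot both be the partition by words. ∎

## 5. Discussion

### 5.1 Reading of the results

The guarantee that a few strata preserve every sharp bound belongs to small designs. At a fixed small loss, the number of strata that serve all events is exponential in the number of outcome values and slightly more than exponential in the number of treatments. The lower bounds hold for stochastic stratifiers that know the population, so a better relevance model or clustering rule cannot remove them. Methods that keep a separate dual solution for every covariate value, such as the dual bounds of Ji, Lei and Spector [18], do not limit the number of strata and are outside this restriction.

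Theorems 1 and 3 also measure what a better distortion can gain. By Lemma 1, a small relative change of all margins moves every sharp bound by a small amount, however large the design. In the example of Theorem 3, the bottleneck spends its strata on fine differences between larger masses and merges small masses whose sum decides the bound. Rounding on a logarithmic scale reduces the worst-case logarithm of the number of strata from the order $mn\log m$ to the order $mn\log\log m$, and no rule reduces that order further.

### 5.2 Limitations

The results concern population bounds and worst-case populations. They do not conflict with the simulations of [8], whose populations have a few latent profiles, and they give no rule for choosing the number of strata from a sample. The constants are not optimized, and Proposition 2 and Theorem 3(b) become informative only for very large $m$.

The events of Proposition 2 and of the Appendix are thresholds of scores. They are admissible in the framework of [8] but are more complex than the conjunctions treated in [3, 4], for which fewer strata may suffice. The order of $K_{\rm one}$ at a vanishing loss is not determined here. For conditional quantities such as the probability of necessity, the loss refers to the numerator.

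## 6. Conclusions

With $m$ treatments and $n$ outcome values, $(\Theta(\log m))^{m(n-1)}$ strata are necessary in the worst case, and always sufficient, to preserve sharp population bounds up to a fixed loss. Exact preservation for all events takes $\exp\Theta(n^2)$ strata with two treatments and $\exp\Theta(m^3n^2\log n)$ strata with three or more. Under equal allocation and with many treatments, the information bottleneck needs more than any fixed power of the optimal number to guarantee a fixed loss below $1/2$.

## Appendix. Thresholds from three or more treatments

**Lemma 4.** *Let $m\ge3$, and let $n\ge5$ or $m\ge12$. There are integers $N=\Omega(mn)$ and $Q\ge2$ with $\log Q=\Omega(m\log n)$ and the following property. For every integer $1\le G\le Q^N/2$ there are a population with covariate $\xi$ uniform on $\{0,\dots,G\}^N$ and events $A_{ih}$, for $i\le N$ and $h\le G$, such that in every stratum $t$ the upper bound for $A_{ih}$ is $f_{ih}(E[\xi_i\mid t])$. Here $f_{ih}$ is a hinge at $h-1/2$ with slope $e^{-Bmn}/G$.*

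*Proof.* Take three disjoint classes of $m_0=\lfloor m/3\rfloor$ treatments. If $n\ge5$, put $q=1+\lfloor(n-1)/4\rfloor$ and $k=m_0$. Otherwise put $q=2$ and $k=\lfloor m_0/4\rfloor$. Let

$$Q=q^k,\qquad N=\lceil m_0(n-1)/2\rceil,\qquad\mathcal V=\{uq^l:\ 1\le u<q,\ 0\le l<k\}.$$

The numbers $N$ and $Q$ have the stated orders, $Q\le2^{mn}$, and $2|\mathcal V|\le m_0(n-1)/2$.

**Auxiliary cells.** For every $v\in\mathcal V$, give one cell of each class the score $v$ and another the score $-v$. In class 1, place the positive scores $uq^l$ on the $(l+1)$-th treatment. At least $N$ cells of every class remain free. Write $\phi(g)$ for the score of a cell $g$, and call a pattern *balanced* if its scores add up to zero.

Two cells with opposite scores in different classes form a balanced pattern, and these pairs connect the six cells with scores $\pm v$. Every $v\in\mathcal V$ other than 1 is a sum $v'+v''$ of smaller elements of $\mathcal V$. The cells with score $v'$ in class 1, $v''$ in class 2 and $-v$ in class 3 form a balanced pattern. The auxiliary cells can therefore be ordered, starting from a cell $g_0$ with score 1, so that every later cell $g$ lies in a balanced pattern $F_g$ made of $g$ and at most two earlier cells.

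**The population.** Put $\tau=1/(6mn)$ and $\omega=\tau/(6m2^{mn}G)$. The auxiliary cells have the mass vector $\tau\sum_{g\ne g_0}\mathbf 1_{F_g}$. Let $S\le N$ be the least integer with $Q^S\ge2G$. Choose $S$ free *input cells* in class 2, with the masses $\omega Q^s$ for $0\le s<S$, which add up to less than $4\omega G$. Choose $N$ free *signal cells* in class 3, with the masses $2\omega\xi_i$. All other cells have mass 0. The total mass of all cells is at most $1/2+(4+2N)\omega G\le1$.

**The events.** Fix $i$ and $h$, and write $2h-1=\sum_{s<S}\alpha_sQ^s$ with integers $0\le\alpha_s<Q$. Give input cell $s$ the score $-\alpha_s$ and signal cell $i$ the score 1. The remaining cells and the outcome 0 have score 0. Let $A_{ih}$ be the event that the total score of the occurring cells is nonnegative.

The upper bound depends only on the distribution of the score of each treatment. It is therefore a concave function $f_{ih}$ of $\bar\xi=E[\xi_i\mid t]$. The auxiliary masses contribute nothing to the mean score, so under every coupling the mean of the total score is

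$$\mu=2\omega(\bar\xi-h+1/2).$$

The total score is at least $-mQ$. If $\mu<0$, every coupling has $P(A_{ih}^c)\ge|\mu|/(mQ)$, and

$$f_{ih}(\bar\xi)\le1-\frac{2\omega}{mQ}\,(h-1/2-\bar\xi).$$

Since $2\omega/(mQ)\ge e^{-Bmn}/G$, it remains to prove that $f_{ih}(\bar\xi)=1$ when $\mu\ge0$.

**A coupling for $\mu\ge0$.** Every input or signal cell $g$ lies in a balanced pattern $F_g$ whose other members are auxiliary. Input cell $s$ joins the cells of class 1 that represent the nonzero base-$q$ digits of $\alpha_s$, which belong to distinct treatments. Signal cell $i$ joins the cell with score $-1$ in class 1. Every other signal cell forms a pattern alone.

Let $e_g$ be the unit vector of cell $g$, and put $v_g=e_g-\phi(g)e_{g_0}$. Then $v_{g_0}=0$, and balance gives

$$v_g=\mathbf 1_{F_g}-\sum_{g'\in F_g\setminus\{g\}}v_{g'}.$$

By induction along the order, $v_g$ for an auxiliary cell is a linear combination of the indicators of the auxiliary patterns, with coefficients of total absolute value at most $2^{mn}$. For an input cell or for signal cell $i$, the vector $v_g-\mathbf 1_{F_g}$ is such a combination with total at most $m2^{mn}$. For the other signal cells it is zero.

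The mass vector of the stratum is

$$p=\tau\sum_{g\text{ auxiliary},\ g\ne g_0}\mathbf 1_{F_g}+\sum_{g\text{ input or signal}}p_gv_g+\mu\,e_{g_0}.$$

The input cells and signal cell $i$ have total mass at most $6\omega G$. Expanding the vectors $v_g$ therefore changes the coefficient of each auxiliary pattern by at most $6\omega G\,m2^{mn}=\tau$. Hence $p$ is a nonnegative combination of indicators of balanced patterns and of the pattern $\{g_0\}$. Its weights add up to at most the total mass, which is at most 1.

Draw a pattern with these weights, and no pattern with the remaining probability, and give outcome 0 to every unspecified treatment. This coupling has the masses $p$, and its total score is always 0 or 1. Thus $f_{ih}(\bar\xi)=1$. ∎
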